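# Sharp conditions for asymptotic equivalence in nonparametric regression with stationary Gaussian noise of known or unknown spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study equispaced regression with a periodic Hölder($\alpha$) mean and stationary Gaussian errors. The spectral density is assumed only to have the form $e^\gamma|1-e^{i\lambda}|^\beta\exp O(|\lambda|^\rho)$, with $-1<\beta<1$. When it is known, the experiment is asymptotically equivalent to observing the mean in fractional Brownian noise, uniformly over this class, if and only if $2\alpha>\max(1,1+\beta)$ and $4\alpha\rho>1+\beta$. For $\alpha<1$ and $\rho\ne\alpha+\beta/2$ we find the exact order of the worst-case Le Cam distance. We then treat the whole spectral density as unknown, with $(\gamma,\beta)$ in a compact rectangle on which the largest value of $\beta$ is $\beta_+$. The experiment separates into a part about the noise and a fractional Brownian experiment with estimated parameters if and only if $2\alpha>1+\beta_+$ and $(4\alpha-2)\rho>1+\beta_+$.

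**AMS subject classifications:** Primary 62B15; secondary 62G08, 62G20, 62M15.

**Keywords and phrases:** nonparametric regression, asymptotic equivalence, long memory, unknown spectral density, fractional Brownian motion.

## 1. Introduction

The nonparametric regression (NPR) experiment observes
$$Y_j=\mu(j/n)+\xi_j,\qquad j=1,\dots,n, \tag{1}$$
with a smooth unknown function $\mu$ and centered Gaussian errors. For independent errors, Brown and Low (1996) proved that it is asymptotically equivalent to the white-noise model. For long-memory errors, Wang (1996) and Johnstone and Silverman (1997) proposed fractional Brownian motion as the replacement for Brownian motion.

Carter (2009) proved equivalence to a continuous experiment for errors whose covariance is exactly diagonal in a known wavelet basis. He also allowed two unknown parameters in the variances of the wavelet coefficients. As he points out, such errors need not be stationary, and his limiting process only resembles fractional Brownian motion.

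Schmidt-Hieber (2014) treated fractional Gaussian noise with a known Hurst index $H$. On Sobolev-type balls he obtained equivalence for smoothness above $1/2$ when $H\ge1/2$, and under further restrictions when $1/4<H<1/2$. He also showed that it fails for smoothness $1/2$ or below $1-H$. Dette and Kroll (2021) treated Gauss–Markov processes. In both papers the errors have a known law, and they are the increments of the process that drives the continuous experiment. Golubev, Nussbaum and Zhou (2010) allow an unknown smooth spectral density, but their mean is zero.

We allow the errors to range over an infinite-dimensional class of stationary processes. For $\theta=(\gamma,\beta)\in\mathbb R\times(-1,1)$, put $f_\theta(\lambda)=e^\gamma|1-e^{i\lambda}|^\beta$. Given $L,\rho>0$, let $\mathcal S_\theta$ consist of the even measurable spectral densities $f$ such that
$$\left|\log\frac{f(\lambda)}{f_\theta(\lambda)}\right|\le L|\lambda|^\rho,\qquad 0<|\lambda|\le\pi. \tag{2}$$
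Conditions of this type are standard in semiparametric estimation of the memory parameter (Giraitis, Robinson and Samarov, 1997). The mean belongs to the periodic Hölder class $\mathcal M(M,\alpha)$ of Section 1.2, with any $M,\alpha>0$. We write $B_\beta$ for fractional Brownian motion with $H=(1-\beta)/2$, normalized as in Section 1.3, and $\Delta$ for the Le Cam distance.

**Theorem 1.** *Fix $\theta$. Let $\mathcal F_f$ observe (1) with $\mu\in\mathcal M(M,\alpha)$ and a known spectral density $f\in\mathcal S_\theta$. Let $\mathcal E_\theta$ observe*
$$dY(t)=\mu(t)\,dt+e^{\gamma/2}n^{-(1+\beta)/2}\,dB_\beta(t),\qquad t\in[0,1]. \tag{3}$$
*Put*
$$a=\alpha-\frac{\max(1,1+\beta)}2,\qquad b(\rho)=\frac{4\alpha\rho-1-\beta}{2(2\alpha+1+\beta)}. \tag{4}$$
*Then $\sup_{f\in\mathcal S_\theta}\Delta(\mathcal F_f,\mathcal E_\theta)\to0$ if and only if $a>0$ and $4\alpha\rho>1+\beta$. If these conditions hold, and also $\alpha<1$ and $\rho\ne\alpha+\beta/2$, then*
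$$\sup_{f\in\mathcal S_\theta}\Delta(\mathcal F_f,\mathcal E_\theta)\asymp n^{-a}+n^{-b(\rho)}.$$
*The necessity and the lower bound already hold for the single density $f=f_\theta e^{L|\lambda|^\rho}$.*

The first term is the cost of discretization. The second is the cost of replacing the actual errors by fractional noise. The proof reduces both experiments to trigonometric polynomials and compares their Fisher informations.

Our second theorem makes $f$ part of the parameter. Let $\Theta=[\gamma_-,\gamma_+]\times[\beta_-,\beta_+]\subset\mathbb R\times(-1,1)$, and let $\Theta_n\subset\Theta$ be a finite $n^{-1}$-net. Set $w_n=n^{-\rho/(2\rho+1)}(\log n)^2$. Note that $f\in\mathcal S_\theta$ determines $\theta$.

**Theorem 2.** *Let $\tilde{\mathcal F}$ observe (1) with unknown $\mu\in\mathcal M(M,\alpha)$ and unknown $f\in\bigcup_{\theta\in\Theta}\mathcal S_\theta$.*

*Let $\hat{\mathcal E}$ observe a pure noise sample $\xi_1,\dots,\xi_n$ with spectral density $f$, and an independent pair $\hat\theta\sim\mathcal N(\theta,w_n^2I_2)$. Conditionally on these, it observes*
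$$dY(t)=\mu(t)\,dt+e^{\tilde\gamma/2}n^{-(1+\tilde\beta)/2}\,dB_{\tilde\beta}(t),$$
*where $\tilde\theta=(\tilde\gamma,\tilde\beta)$ is the point of $\Theta_n$ nearest to $\hat\theta$. Then $\Delta(\tilde{\mathcal F},\hat{\mathcal E})\to0$ if and only if*
$$2\alpha>1+\beta_+\qquad\text{and}\qquad(4\alpha-2)\rho>1+\beta_+. \tag{5}$$
*If the second inequality fails, then $\tilde{\mathcal F}$ is not asymptotically equivalent to any sequence of experiments observing a pair $(X,W)$ in which the law of $X$ depends only on $f$ and the conditional law of $W$ given $X$ depends only on $\mu$.*

Not knowing the spectrum therefore changes $4\alpha$ into $4\alpha-2$. For example, with Lipschitz means and $\beta=0$, a known spectrum requires $\rho>1/4$ and an unknown one requires $\rho>1/2$.

The conditional form of $\hat{\mathcal E}$ is taken from Carter (2007, 2009). Here the noise sample is retained, because two numbers cannot summarize the information about $f$. Our assumption replaces Carter's wavelet assumption and does not include his nonstationary errors. For fractional Gaussian noise with unknown scale and Hurst index, Corollary 1 needs only $2\alpha>\max(1,1+\beta_+)$.

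Section 2 reduces the problem to finite dimensions. Theorems 1 and 2 are proved in Sections 3 and 4, using bounds from Sections 5 and 6. Section 7 contains the covariance calculations.

### 1.1. Asymptotic equivalence

For experiments $\mathcal P=\{P_x\}$ and $\mathcal Q=\{Q_x\}$, the deficiency is
$$\delta(\mathcal P,\mathcal Q)=\inf_{\mathsf K}\sup_x\mathrm{TV}(\mathsf KP_x,Q_x),$$
where $\mathsf K$ ranges over Markov kernels and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The distance $\Delta$ is the larger of the two deficiencies (Le Cam, 1986).

We use two standard Gaussian facts. If $P'$ is a translate of a Gaussian law $P$ by a vector of squared Cameron–Martin norm $S\le\infty$, then
$$\mathrm{TV}(P,P')=2\Phi(\sqrt S/2)-1\asymp\min(1,\sqrt S). \tag{6}$$
By Pinsker's inequality, with $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm,
$$\mathrm{TV}\big(\mathcal N(0,I+A),\mathcal N(0,I)\big)\le C\|A\|_{\rm HS}. \tag{7}$$

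Throughout, $n$ is sufficiently large. The positive constants $c,C$ do not depend on $n,\mu,f$, and are uniform for $\theta$ in compact sets unless stated otherwise.

### 1.2. Fourier basis

Let $\ell=\lceil\alpha\rceil-1$. The class $\mathcal M(M,\alpha)$ consists of the real $1$-periodic functions satisfying $|\mu^{(\ell)}(t)-\mu^{(\ell)}(s)|\le M|t-s|^{\alpha-\ell}$. Write
$$c_k(\mu)=\int_0^1\mu(t)e^{-2\pi ikt}dt,\qquad \langle k\rangle=\max(1,|k|),\qquad \lambda_k=2\pi k/n.$$
Let $\mathcal V_K$ be the real trigonometric polynomials of degree at most $K$, and let $\mu_K\in\mathcal V_K$ be the Fourier partial sum of $\mu$.

By Jackson's theorem, each $\mu\in\mathcal M(M,\alpha)$ is within $CK^{-\alpha}$ of $\mathcal V_K$ in the supremum norm. By Bernstein's inequality, every $\nu\in\mathcal V_K$ with $\|\nu\|_\infty\le cK^{-\alpha}$ belongs to $\mathcal M(M,\alpha)$.

Put $e(\lambda)=(e^{ij\lambda})_{j=1}^n$. If $u=\sum_{-n/2<k\le n/2}c_ke(\lambda_k)$, and $U$ equals $u_j$ on $((j-1)/n,j/n]$, then
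$$c_{k+ln}(U)=c_k\,n\int_{-1/n}^0e^{-2\pi i(k+ln)t}dt=
\begin{cases}c_k\,(1+O(|k|/n)),&l=0,\\ c_k\,O(|k|/(n|l|)),&l\ne0.\end{cases} \tag{8}$$

### 1.3. Error structure

Write $\oint$ for $(2\pi)^{-1}\int_{-\pi}^\pi d\lambda$. The errors have covariance matrix $T(f)=\oint e(\lambda)e(\lambda)^*f(\lambda)$. Thus $u^*T(f)u=\oint|\hat u|^2f$, where $\hat u(\lambda)=e(\lambda)^*u$. We abbreviate $T(f_\theta)$ to $T_\theta$.

For a function $u$ on an interval, extended by zero, let $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$. We normalize $B_\beta$ by
$$\operatorname{Var}\int u\,dB_\beta=\|u\|_\beta^2:=\frac1{2\pi}\int_{\mathbb R}|\hat u(\omega)|^2|\omega|^\beta d\omega.$$
Its unit increments are fractional Gaussian noise, with spectral density
$$g_\beta(\lambda)=|1-e^{i\lambda}|^2\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{\beta-2}
=|1-e^{i\lambda}|^\beta\exp O(\lambda^2+|\lambda|^{2-\beta}). \tag{9}$$

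With $\mu^{(n)}=(\mu(j/n))_{j=1}^n$, the squared Cameron–Martin norms of the signals in (1) and (3) are
$$I_f(\mu)=\mu^{(n)\mathsf T}T(f)^{-1}\mu^{(n)},\qquad
J(\mu)=e^{-\gamma}n^{1+\beta}\sup_u\frac{(\int_0^1\mu u)^2}{\|u\|_\beta^2}. \tag{10}$$
The supremum is over nonzero real functions of bounded variation on $[0,1]$. We write $I_\theta$ for $I_{f_\theta}$.

## 2. Approximate sufficiency

The Fourier basis diagonalizes both covariances up to constant factors. The following lemma is proved in Section 7.

**Lemma 1.** *For $\mu\in L^2[0,1]$,*
$$J(\mu)\asymp n^{1+\beta}\sum_k\langle k\rangle^{-\beta}|c_k(\mu)|^2. \tag{11}$$
*Let $D_\beta$ have eigenvectors $e(\lambda_k)$ and eigenvalues $(\langle k\rangle/n)^\beta$, for $-n/2<k\le n/2$. For $f\in\mathcal S_\theta$,*
$$cD_\beta\le T(f)\le CD_\beta. \tag{12}$$
*In particular, $I_f\asymp J$ on $\mathcal V_K$ for $K<n/2$.*

This is enough to discard the high frequencies of the mean.

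**Lemma 2.** *If $a>0$, $\mu\in\mathcal M(M,\alpha)$, $f\in\mathcal S_\theta$ and $1\le K\le n/3$, then*
$$J(\mu-\mu_K)\le Cn^{1+\beta}K^{-2\alpha-\beta},\qquad
I_f(\mu-\mu_K)\le C\big(n^{1+\beta}K^{-2\alpha-\beta}+n^{-2a}\big).$$

*Proof.* Jackson's theorem gives $\sum_{|k|>K}|c_k(\mu)|^2\le CK^{-2\alpha}$. Since $2\alpha+\beta>0$, summing (11) over dyadic blocks proves the first bound.

Take $N=\lfloor n/3\rfloor$ and $\nu\in\mathcal V_N$ with $\|\mu-\nu\|_\infty\le Cn^{-\alpha}$. By (12), $\|T(f)^{-1}\|\le C\max(1,n^\beta)$, so $I_f(\mu-\nu)\le Cn^{-2a}$. The $L^2$ norm of $\nu-\mu_N$ is at most $Cn^{-\alpha}$, so Lemma 1 also gives $I_f(\nu-\mu_N)\le Cn^{-2a}$. Finally, $I_f(\mu_N-\mu_K)\le CJ(\mu-\mu_K)$. ∎

When the mean $\nu$ belongs to $\mathcal V_K$, its maximum likelihood estimator over $\mathcal V_K$ is sufficient. It has the form $\nu+Z$, where $Z$ is standard normal on $\mathcal V_K$ for the squared norm $I_f$ in (1), or $J$ in (3). It remains to compare these norms more precisely.

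## 3. Approximating the NPR experiment

For a trigonometric polynomial $\nu$, put
$$r_\nu=T_\theta^{-1}\nu^{(n)},\qquad p_\nu=f_\theta|\hat r_\nu|^2.$$
Then $\oint p_\nu=I_\theta(\nu)$, so $p_\nu$ describes how the information about $\nu$ is spread over frequencies. The next lemma, also proved in Section 7, shows that little of it lies far from the frequencies of $\nu$.

**Lemma 3.** *Let $\nu_1,\dots,\nu_d$ be real trigonometric polynomials, orthonormal for $I_\theta$, with frequencies in a set $\mathcal K\subset(-n/2,n/2)$ of integers. Then*
$$\sum_{j=1}^dp_{\nu_j}(\lambda)\le\frac Cn\left(\frac{n|\lambda|}{1+n|\lambda|}\right)^\beta\sum_{k\in\mathcal K}|e^{i\lambda}-e^{i\lambda_k}|^{-2}. \tag{13}$$
*Moreover,*
$$f_\theta(\lambda)\,e(\lambda)^*T_\theta^{-1}e(\lambda)\le Cn\qquad(1/n\le|\lambda|\le\pi). \tag{14}$$

For an orthonormal family in $\mathcal V_K$, with $\kappa=K/n$, (13) gives
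$$\sum_jp_{\nu_j}(\lambda)\le C\kappa\lambda^{-2}\qquad(4\pi\kappa\le|\lambda|\le\pi). \tag{15}$$
Put $s_0=\min(1,1+\beta/2)$, which exceeds $1/2$.

**Lemma 4.** *Fix $0<s<s_0$ with $s\le\rho$. For $f\in\mathcal S_\theta$, $1\le K\le n/3$ and $\nu\in\mathcal V_K$,*
$$|I_f(\nu)-J(\nu)|\le C(K/n)^sJ(\nu).$$

*Proof.* First,
$$\oint p_\nu\,(2-f/f_\theta)\le I_f(\nu)\le\oint p_\nu\,f_\theta/f. \tag{16}$$
For the left inequality, insert $u=r_\nu$ in $I_f(\nu)=\sup_u\{2u^{\mathsf T}\nu^{(n)}-u^{\mathsf T}T(f)u\}$. For the right one, apply Cauchy–Schwarz to $u^{\mathsf T}\nu^{(n)}=\oint\overline{\hat u}\,\hat r_\nu f_\theta$.

Because $s<1$, (15) implies $\oint p_\nu|\lambda|^s\le C\kappa^sI_\theta(\nu)$. Hence (2) and (16) give
$$|I_f(\nu)-I_\theta(\nu)|\le C\kappa^sI_\theta(\nu). \tag{17}$$

Next let $\bar\nu$ equal $\nu(j/n)$ on $((j-1)/n,j/n]$. We claim that
$$I_{e^\gamma g_\beta}(\nu)\le J(\bar\nu)\le I_{e^\gamma/g_{-\beta}}(\nu). \tag{18}$$
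Rescaling time in (10) gives
$$J(\bar\nu)=\sup_u\Big\{2\sum_j\nu(j/n)u_j-e^\gamma\|u\|_\beta^2\Big\},\qquad u_j=\int_{j-1}^ju,$$
where $u$ has bounded variation on $[0,n]$. Restricting to functions that are constant on each $(j-1,j]$ proves the left inequality. For general $u$, Poisson summation applied to $x\mapsto\int_{x-1}^xu$, followed by Cauchy–Schwarz, gives
$$\Big|\sum_ju_je^{-ij\lambda}\Big|^2\le g_{-\beta}(\lambda)\sum_l|\hat u(\lambda+2\pi l)|^2|\lambda+2\pi l|^\beta.$$
Dividing by $g_{-\beta}$ and integrating proves the right inequality.

By (9), both densities in (18) satisfy (2) with exponent $1$ and some constant. Thus (17) yields $|J(\bar\nu)-I_\theta(\nu)|\le C\kappa^sI_\theta(\nu)$.

Finally, (8) and (11) give
$$J(\nu-\bar\nu)\le Cn^{1+\beta}\sum_{0<|k|\le K}|c_k(\nu)|^2(k/n)^2\big(|k|^{-\beta}+n^{-\beta}\big)\le C\kappa^{2s_0}J(\nu).$$
So $|J(\nu)-J(\bar\nu)|\le C\kappa^{s_0}J(\nu)$. Combining these bounds with $I_\theta\asymp J$ completes the proof. ∎

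### 3.1. Proof of Theorem 1

**Upper bound.** Assume $a>0$ and take $s$ as in Lemma 4. Set
$$K_0=\lceil n^{(1+\beta)/(2\alpha+1+\beta)}\rceil,\qquad K_j=2^jK_0.$$
Let $q$ be the last index with $K_q\le cn$, where $c\le1/3$ is small enough that the relative error in Lemma 4 is at most $1/2$. By Lemma 2 and (6), replacing $\mu$ by $\mu_{K_q}$ costs at most $Cn^{-a}$ in either experiment.

Apply Lemma 5 of Section 5 to the spaces $\mathcal V_{K_0}\subset\dots\subset\mathcal V_{K_q}$. With Lemmas 2 and 4, it gives
$$\Delta(\mathcal F_f,\mathcal E_\theta)\le Cn^{-a}+C\sum_{j=0}^q(K_j/n)^s\,n^{(1+\beta)/2}K_j^{-\alpha-\beta/2}. \tag{19}$$
Here we used $\sqrt{K_0}\asymp n^{(1+\beta)/2}K_0^{-\alpha-\beta/2}$. The sum is geometric. Its first term has order $n^{-b(s)}$, and its last has order $n^{1/2-\alpha}\le n^{-a}$. Therefore
$$\Delta(\mathcal F_f,\mathcal E_\theta)\le C\big(n^{-a}+n^{-b(s)}\big)\log n. \tag{20}$$
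For fixed $\theta$ with $s\ne\alpha+\beta/2$, the logarithm can be omitted. Since $a>0$ implies $b(1/2)>0$, the choice $s=\min(\rho,1/2)$ proves sufficiency.

**First lower bound.** The function
$$\mu_*(t)=cn^{-\alpha}(1-\cos2\pi nt) \tag{21}$$
belongs to $\mathcal M(M,\alpha)$ and vanishes at all design points. By (11), $J(\mu_*)\asymp n^{-2a}$. Comparing the means $0$ and $\mu_*$ by (6) shows that, for every $f$,
$$\delta(\mathcal F_f,\mathcal E_\theta)\ge c\min(1,n^{-a}). \tag{22}$$

**Second lower bound.** Suppose $\rho<s_0$, and take $f=f_\theta e^{L|\lambda|^\rho}$, $K=K_0$ and $\kappa=K/n$. Let $F(t)=K^{-1}\sum_{|k|<K}(1-|k|/K)e^{2\pi ikt}$. For $\tau\in\mathbb R^K$, put
$$\nu_\tau(t)=cK^{-\alpha}\cos(4\pi Kt)\sum_{l=1}^K\tau_lF(t-l/K).$$
The translates of $F$ are nonnegative and sum to one, so $\nu_\tau\in\mathcal M(M,\alpha)$ for $\tau\in[-1,1]^K$.

The frequencies of $\nu_\tau$ satisfy $K<|k|<3K$. Parseval's identity and $1/2\le x^2+(1-x)^2\le1$ on $[0,1]$ give $\int\nu_\tau^2\asymp K^{-2\alpha-1}|\tau|^2$. Hence $J(\nu_\tau)\asymp|\tau|^2$.

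For $0<x\le1$, (13) gives
$$\oint p_{\nu_\tau}1\{|\lambda|\le x\kappa\}\le C(x+1/K)\,I_\theta(\nu_\tau).$$
Fix $x$ so small that this is at most $I_\theta(\nu_\tau)/2$ for large $n$. Then (16) gives $I_f(\nu_\tau)\le(1-c\kappa^\rho)I_\theta(\nu_\tau)$.

The density $f_\theta$ satisfies (2) with every exponent. Applying Lemma 4 to it with $\rho<s<s_0$, we get
$$I_f(\nu_\tau)\le(1-\epsilon)J(\nu_\tau)\quad\text{for all }\tau,\qquad\epsilon\asymp\kappa^\rho.$$
On the submodel $\tau\in[-1,1]^K$, the experiment $\mathcal E_\theta$ is equivalent to $\mathcal G_1$ of Lemma 6. The sufficient statistic of $\mathcal F_f$ can be generated from $\mathcal G_{1-\epsilon}$ by rescaling and adding independent Gaussian noise. That lemma therefore gives
$$\delta(\mathcal F_f,\mathcal E_\theta)\ge c\min(1,\kappa^\rho\sqrt K)\ge c\min(1,n^{-b(\rho)}). \tag{23}$$

**Conclusion.** If $a\le0$, (22) excludes equivalence. If $a>0$ and $b(\rho)\le0$, then $\rho<1/2<s_0$, and (23) excludes it.

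For the exact order, observe that $\alpha<1$ implies $b(s_0)>a$. When $\beta\le0$, this follows from $s_0>\alpha+\beta/2$ and $b(\alpha+\beta/2)=a$. When $\beta>0$,
$$b(1)-a=\frac{4\alpha(1-\alpha)+\beta(1+\beta)}{2(2\alpha+1+\beta)}>0.$$
If $\rho<s_0$, combine (19) at $s=\rho$ with (22) and (23). If $\rho\ge s_0$, choose $s<s_0$ with $b(s)>a$ and $s\ne\alpha+\beta/2$. Then (19) and (22) give the order $n^{-a}$, as required. ∎

### 3.2. Remarks on the covariance structure

A causal and invertible Gaussian ARFIMA$(p,d,q)$ process with $|d|<1/2$ satisfies (2) with $\beta=-2d$ and $\rho=2$. Whenever $\rho\ge1/2$, the condition $a>0$ alone decides equivalence. The case $\beta=0$ covers short-memory errors, and (3) is then white noise scaled by the long-run standard deviation.

Carter (2009, Section 3.2) notes that small discrepancies between two covariances accumulate over a growing number of coordinates. In (19), the covariances have to agree closely only on about $K_0$ coordinates. On the remaining ones a linear map matches the noise exactly, and it barely moves the mean.

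## 4. Estimating the covariance

To separate the mean from an unknown covariance, we exchange the low-frequency component of the data with that of a simulated noise vector. This produces one vector carrying the mean and another carrying the spectrum. Put $m=\lfloor n^{2\rho/(2\rho+1)}\rfloor$, so that
$$(m/n)^\rho\asymp m^{-1/2},\qquad n^{1+\beta}m^{-2\alpha-\beta}\asymp n^{[1+\beta-(4\alpha-2)\rho]/(2\rho+1)}. \tag{24}$$

### 4.1. Proof of Theorem 2: sufficiency

Assume (5). Then $a$ is bounded away from zero on $\Theta$. By (24), there is an $\eta>0$ such that $K=\lfloor mn^{-\eta}\rfloor$ satisfies $n^{1+\beta}K^{-2\alpha-\beta}\to0$ uniformly on $\Theta$. By Lemma 2 we may replace the mean in $\tilde{\mathcal F}$ by $\nu=\mu_K$. All errors below are uniform in $(\mu,f)$.

**Step 1: adding an independent estimate.** Lemma 7 of Section 6 provides a statistic $\check\theta(Y)$ with $|\check\theta-\theta|=o_P(w_n)$. Let $G\sim\mathcal N(0,I_2)$ be independent of $Y$. By (6), the laws of $(Y,\check\theta+w_nG)$ and $(Y,\theta+w_nG)$ are within
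$$C\,\mathbb E\min(1,|\check\theta-\theta|/w_n)\to0$$
in total variation. Thus observing $Y$ is asymptotically equivalent to observing $Y$ together with an independent $\hat\theta$. This smoothing plays the role of Le Cam's discretization of a preliminary estimator.

Condition on $\hat\theta$ and write $\vartheta=\tilde\theta$. With probability tending to one, $|\vartheta-\theta|\le w_n\log n$, and we assume this from now on.

**Step 2: exchanging components.** Generate an independent $\zeta\sim\mathcal N(0,T_\vartheta)$. Multiply both $Y$ and $\zeta$ by $T_\vartheta^{-1/2}$. The resulting pair has mean $(v,0)$ and covariance $I+\operatorname{diag}(E,0)$, where
$$v=T_\vartheta^{-1/2}\nu^{(n)},\qquad E=T_\vartheta^{-1/2}T(f)T_\vartheta^{-1/2}-I.$$
Let $Q$ be the orthogonal projection onto $\{T_\vartheta^{-1/2}u^{(n)}:u\in\mathcal V_K\}$. Apply the orthogonal involution
$$O=\begin{pmatrix}I-Q&Q\\Q&I-Q\end{pmatrix}.$$
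The mean becomes $(0,v)$, and the covariance changes by
$$\begin{pmatrix}QEQ-QE-EQ&(I-Q)EQ\\QE(I-Q)&QEQ\end{pmatrix}.$$
This matrix has Hilbert–Schmidt norm at most $6\|EQ\|_{\rm HS}$. Lemma 8 shows that $\|EQ\|_{\rm HS}\to0$ and $I+E\ge cI$. By (7), the change of covariance is negligible.

After multiplying by $T_\vartheta^{1/2}$, we have, up to $o(1)$ in total variation, two independent vectors with laws
$$\mathcal N(0,T(f))\qquad\text{and}\qquad\mathcal N(\nu^{(n)},T_\vartheta).$$
The transformation is invertible and depends only on $\vartheta$, so both deficiencies tend to zero.

**Step 3: passing to continuous time.** By Lemma 2, the mean of the second vector may be restored to $\mu^{(n)}$. That vector is then an observation from $\mathcal F_{f_\vartheta}$. By (20) with $s=1/2$, $\sup_{\vartheta\in\Theta}\Delta(\mathcal F_{f_\vartheta},\mathcal E_\vartheta)\to0$. Choosing kernels in both directions for each of the finitely many $\vartheta\in\Theta_n$ gives equivalence with $\hat{\mathcal E}$. ∎

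### 4.2. Proof of Theorem 2: necessity

Suppose $2\alpha\le1+\beta_+$, and take $\beta=\beta_+$. In $\hat{\mathcal E}$, the function (21) has conditional squared Cameron–Martin norm at least $cn^{\tilde\beta-\beta_+}$. This exceeds $c/2$ with probability tending to one. In $\tilde{\mathcal F}$ the same function cannot be distinguished from zero, so equivalence fails.

For the second inequality in (5) we prove a stronger statement. Let $P_{\mu,f}$ and $Q_\mu$ be the laws of (1) and (3).

**Proposition 1.** *Fix $\theta$ and suppose $(4\alpha-2)\rho\le1+\beta$. With suprema over $\mu\in\mathcal M(M,\alpha)$ and $f\in\mathcal S_\theta$, both*
$$\text{(i)}\ \ \inf_{\mathsf K}\sup_{\mu,f}\mathrm{TV}(\mathsf KP_{\mu,f},P_{0,f})\qquad\text{and}\qquad\text{(ii)}\ \ \inf_{\mathsf K}\sup_{\mu,f}\mathrm{TV}(\mathsf KP_{\mu,f},Q_\mu)$$
*have a positive lower limit.*

So neither the noise sample nor the continuous process can be generated from the data, even when $\theta$ is known.

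Part (i) completes Theorem 2. Suppose $\tilde{\mathcal F}$ were asymptotically equivalent to an experiment $(X,W)$ of the stated form, of which $\hat{\mathcal E}$ is an example. Pass to $(X,W)$, redraw $W$ from its conditional law at $\mu=0$, and pass back. This maps $P_{\mu,f}$ to $P_{0,f}$ with uniformly vanishing error, contradicting (i) at $\beta=\beta_+$.

*Proof of Proposition 1.* We begin with two general facts.

**(A)** Suppose kernels $\mathsf K$ move each of two laws $P,P'$ by at most $\epsilon\to0$ in total variation. Suppose also that $\ell=dP'/dP$ exists and that $\log\ell$ is tight under $P$. If $Z\sim P$ is the input and $Z'$ the output, then $\log\ell(Z')-\log\ell(Z)\to0$ in probability.

Indeed, for $x>0$,
$$\mathbb E\big[(\ell(Z)-x)\big(1\{\ell(Z)>x\}-1\{\ell(Z')>x\}\big)\big]\le(1+x)\epsilon,$$
and the integrand is nonnegative. Integrating over $0<x<R$ gives
$$\mathbb E\big[(\ell(Z)-\ell(Z'))^2;\ \ell(Z),\ell(Z')\le R\big]\le2R(1+R)\epsilon.$$
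Tightness finishes the argument. The conclusion is uniform over families for which the assumptions are uniform.

**(B)** Suppose $X_n-X_n'\to0$ in probability, the laws of $X_n'$ and $X_n''$ are within $o(1)$ in total variation, and $X_n,X_n''$ have bounded second moments. Then $\mathbb EX_n-\mathbb EX_n''\to0$. To see this, truncate all three variables at $\pm R$, let $n\to\infty$, and then let $R\to\infty$.

**Construction.** For a large fixed integer $D$, let $\mathcal K$ be the multiples of $2D$ in $(m,2m]$. The sets
$$H_k=\{\lambda:||\lambda|-\lambda_k|<2\pi D/n\},\qquad k\in\mathcal K,$$
are disjoint. By Lemma 1 and (24), there are a constant $c_0>0$ and multiples $\nu_k\in\mathcal M(M,\alpha)$ of $\cos2\pi kt$ with $I_\theta(\nu_k)=c_0$. Put
$$v_k=T_\theta^{-1/2}\nu_k^{(n)},\qquad A_k=T_\theta^{-1/2}T(f_\theta1_{H_k})T_\theta^{-1/2}.$$
Then $|v_k|^2=c_0$, $A_k\ge0$ and $\sum_kA_k\le I$. By (14), $\operatorname{tr}A_k\le CD$.

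By (13), the integral of $p_{\nu_k}$ outside $H_k$ is at most $Cc_0(D^{-1}+m^{-2})$. Fix $D$ so that
$$v_k^{\mathsf T}A_kv_k=\oint p_{\nu_k}1_{H_k}\ge c_0/2. \tag{25}$$

For signs $\tau\in\{-1,1\}^{\mathcal K}$, define
$$f_\tau=f_\theta\Big(1+c_1m^{-1/2}\sum_k\tau_k1_{H_k}\Big),\qquad A_\tau=c_1m^{-1/2}\sum_k\tau_kA_k.$$
By (24), $f_\tau\in\mathcal S_\theta$ for a small fixed $c_1$. The operator norm of $A_\tau$ is $O(m^{-1/2})$ and its trace norm is $O(m^{1/2})$, so $\|A_\tau\|_{\rm HS}\le C$.

Multiply all data vectors by $T_\theta^{-1/2}$. The parameters $(0,f_\theta)$, $(\nu_k,f_\theta)$ and $(0,f_\tau)$ then give the laws
$$P=\mathcal N(0,I),\qquad P_k=\mathcal N(v_k,I),\qquad P_\tau=\mathcal N(0,I+A_\tau).$$
Their likelihood ratios with respect to $P$ have uniformly tight logarithms. The second moments of the ratios are $e^{c_0}$ and $\det(I-A_\tau^2)^{-1/2}$, which are bounded. Consequently, an event concerning the input and output of a kernel that has vanishing probability under $P$ also has vanishing probability under $P_k$ or $P_\tau$.

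Since $\|A_\tau^2(I+A_\tau)^{-1}\|_{\rm HS}\to0$, we have under $P$, uniformly in $\tau$,
$$\log\frac{dP_\tau}{dP}(Z)=\tfrac12Z^{\mathsf T}A_\tau Z+\text{a nonrandom term}+o_P(1). \tag{26}$$

**Part (i).** Suppose the error tends to zero along a subsequence. The kernels then asymptotically preserve $P$ and every $P_\tau$. Let $Z\sim P$, let $Z'$ be the output, and put $U_k=Z'^{\mathsf T}A_kZ'-Z^{\mathsf T}A_kZ$. By (A) and (26), $m^{-1/2}\sum\tau_kU_k\to0$ in probability, uniformly in $\tau$.

For independent uniform signs, the Paley–Zygmund inequality gives $(\sum\tau_kU_k)^2\ge\frac12\sum U_k^2$ with conditional probability at least $1/12$. Hence $m^{-1}\sum U_k^2\to0$ in probability. As $|\mathcal K|\asymp m$, the average of $\mathbb E\min(1,U_k^2)$ tends to zero. We can therefore choose a nonrandom $k=k_n$ with $U_k\to0$ in probability.

This convergence persists when the input has law $P_k$. The output is then within $o(1)$ of $P$, because the kernel removes the mean. By (B), the means of $z^{\mathsf T}A_kz$ under $P_k$ and $P$ differ by $o(1)$. Their difference is $v_k^{\mathsf T}A_kv_k$, contradicting (25).

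**Part (ii).** If $a\le0$, use (22). Otherwise, suppose the error tends to zero along a subsequence. Compose the kernels with those from $\mathcal E_\theta$ to $\mathcal F_{f_\theta}$ given by (20) at $s=1/2$. The resulting kernels asymptotically preserve $P$ and each $P_k$, and they send each $P_\tau$ to within $o(1)$ of $P$.

Under $P$, (A) shows that $U_k=(v_k^{\mathsf T}Z')^2-(v_k^{\mathsf T}Z)^2\to0$ in probability, uniformly in $k$. Also $m^{-1}\sum U_k^4=O_P(1)$, since both marginal laws are within $o(1)$ of $P$. The inequality $x^2\le R^2\min(1,|x|)+x^4/R^2$, valid for $R\ge1$, now gives $m^{-1}\sum U_k^2\to0$ in probability.

Take independent uniform signs and put
$$B_\tau=m^{-1/2}\sum_k\tau_kv_kv_k^{\mathsf T},\qquad \Lambda(\tau,z)=z^{\mathsf T}B_\tau z-\operatorname{tr}B_\tau.$$
Then $\Lambda(\tau,Z')-\Lambda(\tau,Z)\to0$ in probability. This remains true when $Z$ has law $P_\tau$ given $\tau$. In that case $(\tau,Z')$ is within $o(1)$ in total variation of $(\tau,G)$, with $G\sim P$ independent of $\tau$.

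Since $\mathbb E\|B_\tau\|_{\rm HS}^2\le c_0^2$, both $\Lambda(\tau,Z)$ and $\Lambda(\tau,G)$ have bounded second moments. The latter has mean zero, whereas (25) gives
$$\mathbb E\Lambda(\tau,Z)=\mathbb E\operatorname{tr}(B_\tau A_\tau)=\frac{c_1}m\sum_kv_k^{\mathsf T}A_kv_k\ge c.$$
This contradicts (B). ∎

### 4.3. Two-parameter error models

The densities $f_\tau$ are rough, and Proposition 1 makes no claim about smoother subclasses. For two standard parametric families the additional smoothness requirement disappears.

**Corollary 1.** *Suppose $2\alpha>\max(1,1+\beta_+)$. Define $w_n$ using any $\rho$ large enough for (5). Let $f$ range over either $\{f_\theta:\theta\in\Theta\}$ or $\{e^\gamma g_\beta:\theta\in\Theta\}$. Then the corresponding experiments $\tilde{\mathcal F}$ and $\hat{\mathcal E}$ are asymptotically equivalent.*

*Proof.* The first family satisfies (2) for every $\rho$.

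For the second, repeat Sections 4.1 and 6 with $e^\gamma g_\beta$ in place of $f_\theta$. Lemmas 1 and 2 and the bound (20) apply by (9). The term $E_1$ in Lemma 8 is zero, so Lemma 3 is not needed there. The remaining estimates use only two further facts: $|\partial_\lambda\log g_\beta|\le C/|\lambda|$, and $\partial_\beta\log g_\beta(\lambda)-\log|\lambda|$ is bounded and tends to zero as $\lambda\to0$. Both follow by differentiating the series in (9). ∎

## 5. Bounding the distance between Gaussian shifts

The first lemma is a multiscale version of a construction of Reiss (2008) for random designs. It compares covariances on a small subspace and uses a triangular change of basis on the rest.

**Lemma 5.** *Let $S_0\subset\dots\subset S_q$ be finite-dimensional spaces with two Euclidean norms satisfying*
$$\big|\|x\|_2^2-\|x\|_1^2\big|\le\epsilon_j\|x\|_1^2\quad\text{on }S_j,\qquad\epsilon_j\le1/2.$$
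*Suppose each parameter $x\in S_q$ is within $a_j$ of $S_{j-1}$ in the first norm, for $1\le j\le q$. Let $Z_i$ be standard normal for the $i$th norm. The Le Cam distance between observing $x+Z_1$ and observing $x+Z_2$ is at most*
$$C\Big(\epsilon_0\sqrt{\dim S_0}+\sum_{j=1}^q\epsilon_ja_j\Big).$$

*Proof.* Let $W_j^i$ be the orthogonal complement of $S_{j-1}$ in $S_j$ for the $i$th norm. Let $R_j:W_j^1\to W_j^2$ be orthogonal projection for the second norm. It is bijective, because both spaces are complements of $S_{j-1}$.

For $x\in W_j^1$ and $y\in S_{j-1}$, polarization gives $|\langle x,y\rangle_2|\le\epsilon_j\|x\|_1\|y\|_1$. Hence $\|R_jx-x\|_2\le\sqrt2\,\epsilon_j\|x\|_1$, and the singular values of $R_j$ are $1+O(\epsilon_j)$. Its polar factor is thus an isometry $U_j:(W_j^1,\|\cdot\|_1)\to(W_j^2,\|\cdot\|_2)$ with $\|U_jx-x\|_2\le C\epsilon_j\|x\|_1$.

Let $U$ be the identity on $S_0$ and $U_j$ on $W_j^1$. It is invertible. The component of a parameter $x$ in $W_j^1$ has norm at most $a_j$, so $\|Ux-x\|_2\le C\sum\epsilon_ja_j$.

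Both $UZ_1$ and $Z_2$ have independent components in $S_0,W_1^2,\dots,W_q^2$, and the laws of these components agree except on $S_0$. Apply (7) on $S_0$ and (6) to the means. ∎

The next lemma shows that the factor $\sqrt{\dim S_0}$ is unavoidable, even for bounded parameters. This square-root scaling is known from the problem of simulating additional observations; see Axelrod et al. (2022). Our proof uses an information-density bound of the type in Verdú and Han (1994).

**Lemma 6.** *Let $A$ be a $K\times K$ matrix whose singular values lie in a fixed compact subset of $(0,\infty)$. Let $\mathcal G_t$ observe $X_t=\sqrt tA\tau+Z$, with $\tau\in[-1,1]^K$ and $Z\sim\mathcal N(0,I)$. For large $K$ and $0<\epsilon<1$,*
$$\delta(\mathcal G_{1-\epsilon},\mathcal G_1)\ge c\min(1,\epsilon\sqrt K).$$

*Proof.* Give $\tau$ the uniform prior. Let $p_t$ be the marginal density of $X_t$, let $\phi$ be the standard normal density, and put $i_t(\tau,x)=\log[\phi(x-\sqrt tA\tau)/p_t(x)]$. The identity of Guo, Shamai and Verdú (2005) states that
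$$\frac d{dt}\mathbb E\,i_t(\tau,X_t)=\tfrac12\mathbb E|A\tau-\mathbb E(A\tau\mid X_t)|^2.$$
For $t\le1$ this is at least $cK$. Indeed, even when all other coordinates are revealed, $\tau_l$ is observed at a bounded signal-to-noise ratio, so its expected conditional variance is bounded below.

We have $\operatorname{Var}\log\phi(Z)=K/2$ and $\nabla\log p_t(X_t)=-\mathbb E(Z\mid X_t)$. The Poincaré inequality for the product law of $(\tau,Z)$ gives $\operatorname{Var}\log p_t(X_t)\le CK$. Thus $\operatorname{Var}i_t(\tau,X_t)\le CK$.

Take $h=D/\sqrt K$ with $D$ a large constant, and let $t\le1-h$. By Chebyshev's inequality there is a number $y$ with
$$\mathbb P\{i_1(\tau,X_1)>y+3\}\ge0.9,\qquad\mathbb P\{i_t(\tau,X_t)>y\}\le0.1.$$
For each $x$, the set $\{\tau:i_1(\tau,x)>y+3\}$ has prior probability at most $e^{-y-3}$. So any $X'$ generated from $X_t$ by a kernel satisfies
$$\mathbb P\{i_1(\tau,X')>y+3\}\le0.1+e^ye^{-y-3}<0.15.$$
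Therefore $\delta(\mathcal G_t,\mathcal G_1)\ge3/4$.

For $0<u\le1$, the map $\tau\mapsto\sqrt u\,\tau$ sends the cube into itself. Hence $\delta(\mathcal G_{u(1-\epsilon)},\mathcal G_u)\le\delta(\mathcal G_{1-\epsilon},\mathcal G_1)$. With $N=\lceil2h/\epsilon\rceil$ and $h\le1/2$, we have $(1-\epsilon)^N\le1-h$. The triangle inequality gives $3/4\le N\delta(\mathcal G_{1-\epsilon},\mathcal G_1)$, which proves the lemma. ∎

## 6. Bounds from the estimated parameters

We use the notation of Section 4.1. The estimator below is a variant of the averaged periodogram estimator of Robinson (1994).

**Lemma 7.** *If the mean belongs to $\mathcal V_m$, there is a statistic $\check\theta$ with $|\check\theta-\theta|=O_P(m^{-1/2}\log n)$, uniformly over $\theta\in\Theta$ and $f\in\mathcal S_\theta$.*

*Proof.* For $m<k\le4m$, the coefficient $y_k=n^{-1/2}e(\lambda_k)^*Y$ has mean zero. Its second moment is $\oint F_n(\lambda-\lambda_k)f(\lambda)$, where the Fejér kernel satisfies $\oint F_n=1$ and $F_n(x)\le\min(n,C/(nx^2))$ on $[-\pi,\pi]$.

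For $|\lambda-\lambda_k|\le\lambda_k/2$,
$$|f(\lambda)/f_\theta(\lambda_k)-1|\le C\big(\lambda_k^\rho+|\lambda-\lambda_k|/\lambda_k\big).$$
Elsewhere $F_n(\lambda-\lambda_k)\le C/[n(|\lambda|+\lambda_k)^2]$. Because $|\beta|<1$, that region contributes a relative error $O(1/k)$. Hence
$$\mathbb E|y_k|^2/f_\theta(\lambda_k)=1+O(\lambda_k^\rho+k^{-1}\log k)=1+O(m^{-1/2}).$$

Let $V_1$ and $V_2$ be the averages of $|y_k|^2$ over $(m,2m]$ and $(3m,4m]$. Let $\Psi_1(\theta)$ and $\Psi_2(\theta)$ be the logarithms of the corresponding averages of $f_\theta(\lambda_k)$. By (12), the covariance matrix of the real and imaginary parts of the $y_k$ has norm at most $C(m/n)^\beta$. Thus $\operatorname{Var}V_i\le Cm^{-1}(m/n)^{2\beta}$, and
$$\log V_i=\Psi_i(\theta)+O_P(m^{-1/2}).$$

Choose $\check\theta\in\Theta_n$ to minimize $\max_i|\log V_i-\Psi_i(\check\theta)|$. The gradients of the $\Psi_i$ are $O(\log n)$, so $\Psi_i(\check\theta)-\Psi_i(\theta)=O_P(m^{-1/2})$.

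The difference $\Psi_2-\Psi_1$ does not involve $\gamma$, and its derivative in $\beta$ is at least $\log(3/2)-o(1)$. Hence $\check\beta-\beta=O_P(m^{-1/2})$. Since $\partial_\gamma\Psi_1=1$, it follows that $\check\gamma-\gamma=O_P(m^{-1/2}\log n)$. ∎

**Lemma 8.** *Uniformly over $\theta,\vartheta\in\Theta$ with $|\vartheta-\theta|\le w_n\log n$ and over $f\in\mathcal S_\theta$, we have $\|EQ\|_{\rm HS}\to0$ and $I+E\ge cI$.*

*Proof.* Write $f=f_\theta(1+\chi)$, so that $|\chi|\le C|\lambda|^\rho$ and $1+\chi\ge c$. Split $E=E_1+E_2$, with
$$E_1=T_\vartheta^{-1/2}T(f_\vartheta\chi)T_\vartheta^{-1/2},\qquad
E_2=T_\vartheta^{-1/2}T\big((f_\theta-f_\vartheta)(1+\chi)\big)T_\vartheta^{-1/2}.$$
Then $I+E_1\ge cI$.

Let $(\nu_j)$ be an $I_\vartheta$-orthonormal basis of $\mathcal V_K$, and define $p_{\nu_j}$ using $\vartheta$. Cauchy–Schwarz in $L^2(f_\vartheta)$ gives $|E_1T_\vartheta^{-1/2}\nu_j^{(n)}|^2\le\oint\chi^2p_{\nu_j}$. Sum over $j$ and use (15) on $|\lambda|\ge4\pi\kappa$, with $\kappa=K/n$. We obtain
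$$\|E_1Q\|_{\rm HS}^2\le CK\kappa^{2\rho}+C\kappa\int_\kappa^\pi\lambda^{2\rho-2}d\lambda
\le C(K/m)^{2\rho+1}+C\kappa^{\min(\rho,1/2)}\to0.$$

For $E_2$, put $D=3/(1+\beta_-)$. On $|\lambda|\ge n^{-D}$ we have $|f_\theta-f_\vartheta|\le Cw_n(\log n)^2f_\vartheta$. On the remaining interval, $|\hat u|^2\le n|u|^2$ and (12) give
$$\oint|\hat u|^2(f_\theta+f_\vartheta)1\{|\lambda|<n^{-D}\}\le Cn^{-2}|u|^2\le Cn^{-1}u^{\mathsf T}T_\vartheta u.$$
Therefore $\|E_2\|\le Cw_n(\log n)^2\to0$, and
$$\|E_2Q\|_{\rm HS}\le C\sqrt K\,w_n(\log n)^2\le Cn^{-\eta/2}(\log n)^4\to0.\qquad∎$$

## 7. Fractional covariance calculations

### 7.1. Proof of Lemma 1

We first show that, for $u\in L^2[0,1]$ and $|\beta|<1$,
$$\|u\|_\beta^2\le C\sum_k\langle k\rangle^\beta|c_k(u)|^2. \tag{27}$$
This is a form of the classical fact that indicators of intervals are multipliers on Sobolev spaces of order less than $1/2$ (Strichartz, 1967). We include a proof to obtain uniformity in $\beta$.

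Let $s(x)=\int_0^1e^{-2\pi ixt}dt$. Its integer translates are orthonormal, $|s(x)|\le\min(1,|x|^{-1})$, and $\hat u(2\pi x)=\sum c_k(u)s(x-k)$. The term $k=0$ satisfies the required bound because $\int|x|^\beta|s(x)|^2dx\le C$.

For the other terms, put $z_k=|k|^{\beta/2}c_k(u)$. Then
$$|x|^{\beta/2}\sum_{k\ne0}c_k(u)s(x-k)=\sum_{k\ne0}z_ks(x-k)+\sum_{k\ne0}z_kH(x,k),$$
where $H(x,k)=s(x-k)(|x/k|^{\beta/2}-1)$. The first sum has squared $L^2$ norm $\sum|z_k|^2$. Considering $1/2\le|x/k|\le2$ and its complement separately gives
$$|H(x,k)|\le C\,\frac{\max(|x/k|,|k/x|)^{|\beta|/2}}{\max(|x|,|k|)}.$$
The block $2^j\le|x|<2^{j+1}$, $2^l\le|k|<2^{l+1}$ of this kernel has Hilbert–Schmidt norm at most $C2^{-|j-l|(1-|\beta|)/2}$. These bounds are summable in $j-l$, so $H$ is bounded from $\ell^2$ to $L^2$. This proves (27).

The upper bound in (11) follows from $|\int\mu u|\le\|\mu\|_{-\beta}\|u\|_\beta$ and (27) for $-\beta$. For the lower bound, insert in (10) the trigonometric polynomial with coefficients $\langle k\rangle^{-\beta}c_k(\mu)$, $|k|\le N$. Apply (27) and let $N\to\infty$.

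For (12), write $h_\beta=|1-e^{i\lambda}|^\beta$. With $u$ and $U$ as in (8), the bounds (8), (9) and (27) give
$$u^*T(h_\beta)u\le Cu^*T(g_\beta)u=Cn^{1-\beta}\|U\|_\beta^2\le Cn^{1-\beta}\sum_{-n/2<k\le n/2}\langle k\rangle^\beta|c_k|^2=Cu^*D_\beta u.$$
Cauchy–Schwarz gives $T(h_\beta)^{-1}\le T(h_{-\beta})$. By the bound just proved, the latter matrix is at most $CD_{-\beta}=CD_\beta^{-1}$. Since $f\asymp h_\beta$, (12) follows. ∎

### 7.2. Proof of Lemma 3

By scaling, assume $\gamma=0$. Let $\varphi_j$ be the orthonormal polynomials on the unit circle for the weight $f_\theta\,d\lambda/2\pi$. We first show that
$$|\varphi_j(e^{i\lambda})|^2\le C\big(|\lambda|+(j+1)^{-1}\big)^{-\beta}. \tag{28}$$

Put $d=-\beta/2$. Let $\pi_l$ and $b_l$ be the Taylor coefficients of $(1-z)^d$ and $(1-z)^{d-1}$. Then
$$b_l=\prod_{r=1}^l(1-d/r)\asymp(l+1)^{-d},\qquad \pi_l=b_l-b_{l-1}=-d\,b_{l-1}/l\quad(l\ge1).$$
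Hosking's (1981) formula for the prediction coefficients of fractionally differenced noise says that the prediction error polynomial of order $j$ is
$$\Phi_j(z)=\sum_{l=0}^j\pi_l\frac{b_{j-l}}{b_j}z^l.$$
On the circle, $|\varphi_j|=|\Phi_j|/\sigma_j$, where $\sigma_j^2$ is the prediction error variance. By the Kolmogorov–Szegő formula, $\sigma_j^2\ge\exp\oint\log f_\theta=1$. It suffices to bound $\Phi_j$ for $j\ge1$.

Suppose $d\ge0$. For $l\le j/2$ we have $|b_{j-l}/b_j-1|\le Cl/j$. Hence, for $|z|=1$,
$$|\Phi_j(z)-(1-z)^d|\le\frac Cj\sum_{1\le l\le j/2}l^{-d}+Cj^{-1-d}\sum_{l=0}^j\frac{b_l}{b_j}+\sum_{l>j}|\pi_l|\le Cj^{-d}.$$
This gives (28).

Suppose $d<0$. The coefficients of $\Phi_j$ are positive, decreasing, and at most $\pi_l$. Split the sum at $N=\min(j,\lceil1/|\lambda|\rceil)$. The terms with $l\le N$ contribute at most $b_N\le CN^{-d}$. If $N<j$, summation by parts bounds the rest by $C\pi_N/|\lambda|\le CN^{-d}$. This again gives (28).

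Now put $R(\lambda,\lambda')=e(\lambda)^*T_\theta^{-1}e(\lambda')$. Its modulus equals that of the reproducing kernel $\sum_{j<n}\varphi_j(z)\overline{\varphi_j(z')}$ at $z=e^{i\lambda}$, $z'=e^{i\lambda'}$. The Christoffel–Darboux formula (Simon, 2005, Section 2.2) expresses this kernel as
$$\frac{\varphi_n^*(z)\overline{\varphi_n^*(z')}-\varphi_n(z)\overline{\varphi_n(z')}}{1-z\overline{z'}},$$
where the reversed polynomial $\varphi_n^*$ has the same modulus as $\varphi_n$ on the circle. By (28),
$$|R(\lambda,\lambda_k)|^2\le C\,\frac{(|\lambda|+1/n)^{-\beta}(\langle k\rangle/n)^{-\beta}}{|e^{i\lambda}-e^{i\lambda_k}|^2}.$$

Let $\nu$ have frequencies in $\mathcal K$ and satisfy $I_\theta(\nu)=1$. Lemma 1 gives $\sum|c_k(\nu)|^2(\langle k\rangle/n)^{-\beta}\le C/n$. Applying Cauchy–Schwarz to $\hat r_\nu(\lambda)=\sum c_k(\nu)R(\lambda,\lambda_k)$ bounds $p_\nu(\lambda)$ by the right side of (13).

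For an orthonormal family, $\sum_jp_{\nu_j}(\lambda)$ is at most twice the supremum of $p_\nu(\lambda)$ over unit vectors in its real span, as one sees by separating real and imaginary parts. This proves (13).

Finally, for $|\lambda|\ge1/n$, (28) gives
$$R(\lambda,\lambda)\le C\sum_{j=1}^n(|\lambda|+1/j)^{-\beta}\le Cn|\lambda|^{-\beta},$$
which proves (14). ∎
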